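# When Is Cross-Validation Minimax? An Error-Function Law for Empirical Risk Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nachum, Urbanke and Weinberger showed that $k$-fold cross-validation (CV) of an empirical risk minimizer (ERM) has worst-case mean-squared error $\Omega(\sqrt k/n)$. We ask how much of this error a different estimator could avoid. The setting is binary classification in VC dimension $d\le n$, with $d\to\infty$. The target is the average risk of the $k$ fold hypotheses, which CV estimates without bias. We prove:

1. For every ERM and **every estimator**, $n$ times the worst-case mean-squared error is asymptotically at least
$$
\frac{\sqrt k}{2\sqrt2\,\pi}\operatorname{erf}\sqrt{\frac{\log d}{k}}\quad(k\to\infty),
\qquad
\frac1{2\pi}\Big(\arcsin\frac{k-1}{k}+\frac{k-1}{\sqrt{2k-1}}\Big)\quad(k\text{ fixed}).
$$

2. If $d\log d=o(n)$, both bounds are attained, the second for $k\ge5$, when the ERM takes a majority vote in each of $d$ cells.

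3. For this ERM, if also $dk=o(n)$, the minimax efficiency of ordinary $k$-fold CV is asymptotic to $\operatorname{erf}\sqrt{(\log d)/k}$ as $k\to\infty$. Its limit is about $73\%$ for five folds and $85\%$ for ten.

Thus, for $1\ll k\ll\log d$, no estimator avoids the $\sqrt k/n$ penalty or even improves its constant.

## 1. Introduction

Cross-validation tests on all $n$ observations, yet it can be much less accurate than a fresh test set of size $n$. Nachum, Urbanke and Weinberger [NUW25, NUW26] quantified this for empirical risk minimization. With fair labels at a single point, an ERM takes a majority vote, and the covariance between folds forces a mean-squared error (MSE) of order $\sqrt k/n$.

That bound concerns one estimator. The penalty might come from the way CV reuses data, in which case a better estimator would remove it. It might also reflect a lack of information in the sample. We show that both explanations have their range of validity, and we compute the transition between them.

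### 1.1 Setup and Notation

The sample $S$ consists of $n$ independent observations $Z_i=(X_i,y_i)\sim\mathcal D$, with $y_i\in\{-1,1\}$. A hypothesis $h$ has risk $L(h)=\Pr(h(X)\ne y)$ and correlation $R(h)=\mathbb E[yh(X)]=1-2L(h)$. An ERM $\mathcal A$ over a class $\mathcal H$ returns a member of $\mathcal H$ with least training error. It may break ties in any way, including at random.

For $I\subset[n]$, let $h_I$ be the output of $\mathcal A$ on the observations outside $I$. Let $k\ge2$ divide $n$, and let $I_1,\dots,I_k$ be folds of size $m=n/k$. The CV estimate and the *fold risk* are
$$
\widehat L^{(k)}_{\rm CV}=\frac1n\sum_{a=1}^k\sum_{i\in I_a}\mathbf 1\{h_{I_a}(X_i)\ne y_i\},
\qquad
\tilde L^{(k)}=\frac1k\sum_{a=1}^kL(h_{I_a}).
$$
We write $\tilde L^{(\infty)}=L(\mathcal A(S))$ for the risk of the full-sample hypothesis. We compare
$$
\mathfrak C_k(\mathcal A)=\sup_{\mathcal D}\mathbb E\big(\widehat L^{(k)}_{\rm CV}-\tilde L^{(k)}\big)^2,
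\qquad
\mathfrak M_k(\mathcal A)=\inf_{\widehat L}\sup_{\mathcal D}\mathbb E\big(\widehat L-\tilde L^{(k)}\big)^2 .
$$
The infimum runs over all measurable functions of the sample and of the internal randomness of $\mathcal A$. The estimator may be biased and may be designed for $\mathcal A$.

The *cellwise majority* $\mathrm{Maj}_d$ is the following ERM over all classifiers on $[d]$. At the point $j$ it predicts $s(D)$, where $D$ is the sum of the training labels at $j$, and $s(D)=1$ for $D>0$ and $s(D)=-1$ otherwise. Its class has VC dimension $d$. We allow $d=\infty$.

Three constants recur:
$$
\mathsf c_k=\frac14+\frac{k-1}{2\pi\sqrt{2k-3}},
\qquad
\mathsf m_k=\frac1{2\pi}\Big(\arcsin\frac{k-1}k+\frac{k-1}{\sqrt{2k-1}}\Big),
$$
$$
Q(k,d)=\frac1{\sqrt{2\pi^3}}\int_0^{\sqrt{\log d}}e^{-\omega^2/k}\,d\omega
=\frac{\sqrt k}{2\sqrt2\,\pi}\operatorname{erf}\sqrt{\frac{\log d}k}.
$$
We set $Q(\infty,d)=\sqrt{\log d/(2\pi^3)}$ and $\bar d=\min\{d,n\}$. Limits are taken as $n\to\infty$, and $d,k,\mathcal H,\mathcal A$ may vary with $n$. The letters $c,C$ denote positive constants that may change from line to line.

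### 1.2 Background and Motivation

The error of CV splits as
$$
\widehat L^{(k)}_{\rm CV}-L(\mathcal A(S))=\big(\widehat L^{(k)}_{\rm CV}-\tilde L^{(k)}\big)+\big(\tilde L^{(k)}-L(\mathcal A(S))\big).
$$
The second moment of the last term is the squared loss stability of [NUW25]. In their majority example this term vanishes. The whole error, asymptotically $\mathsf c_k/n$ when $m\to\infty$, arises in estimating the fold risk.

That example cannot give a bound for all estimators. On a single point, the training error already has MSE $O(1/n)$.

> **Question 1.** Does the $\sqrt k/n$ lower bound extend to every estimator when the hypothesis class is rich?

If it extends only partly, we would like to know what replaces it.

> **Question 2.** What is the least error achievable by an ERM of VC dimension $d$ paired with the best estimator?

The answer provides a benchmark for the procedure used in practice.

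> **Question 3.** How close does ordinary $k$-fold CV come to that optimum?

### 1.3 Our Contributions

**Question 1.** Theorem 4.1 applies to every ERM as $\bar d\to\infty$. It bounds $n\mathfrak M_k$ from below by $(1-o(1))Q(k,\bar d)$ for growing $k$, and by $\mathsf m_k-o(1)$ for fixed $k$. For $1\ll k\ll\log\bar d$ we have $Q(k,\bar d)\sim\mathsf c_k$. In this range the majority bound holds for every estimator, with the same constant.

**Question 2.** Theorems 4.2 and 4.3 show that $\mathrm{Maj}_d$ attains these bounds when $d\to\infty$, $d\log d=o(n)$ and $k\ge5$. For fixed $k$, an optimal estimator averages CV over all partitions. For growing $k$, it cross-validates a band-limited substitute for the majority vote.

**Question 3.** Theorem 4.4 shows that the single fair point is asymptotically the worst distribution for CV of $\mathrm{Maj}_d$ when $dk=o(n)$. Corollary 4.5 then gives the exact efficiency of CV for this ERM.

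The lower bounds hold for all ERMs. The upper bounds and efficiencies concern $\mathrm{Maj}_d$, and other ERMs may be harder to evaluate.

## 2. Preliminaries on Cellwise Majority

For a distribution on $[d]$, write $w_j=\Pr(X=j)$ and $\mu_j=\mathbb E[y\mid X=j]$. The cells are dependent because they share a fixed number of observations. The next lemma, in the spirit of [CLL04], shows that this costs at most a factor of two.

**Lemma 2.1 (Variance across cells).** *If $\phi_j$ is a function of $(y_i\mathbf 1\{X_i=j\})_{i\le n}$, then $\operatorname{Var}\sum_j\phi_j\le2\sum_j\operatorname{Var}\phi_j$.*

*Proof.* Let $\mathcal E_j$ be the space of centered functions of one observation that depend only on $y\mathbf 1\{X=j\}$. Let $\Pi_j$ be the projection onto it. Up to an additive constant, $f_j\in\mathcal E_j$ is a function vanishing outside cell $j$. Let $c_j$ and $s_j^2$ be the conditional mean and variance of that function on the cell. Then $\|f_j\|^2=w_js_j^2+w_j(1-w_j)c_j^2$, and
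$$
\Big\|\sum_jf_j\Big\|^2=\sum_jw_js_j^2+\sum_{j<j'}w_jw_{j'}(c_j-c_{j'})^2\le2\sum_j\|f_j\|^2 .
$$
By duality, this says $\sum_j\Pi_j\preceq2\,\mathrm{Id}$. Hence $\sum_j\Pi_j^{\otimes a}\preceq(\sum_j\Pi_j)\otimes\mathrm{Id}\preceq2\,\mathrm{Id}$, and the same norm inequality holds for $f_j\in\mathcal E_j^{\otimes a}$. Apply it to each component of the Hoeffding decomposition and sum. ∎

**Lemma 2.2 (Binomial estimates).** *Let $D_N$ be a sum of $N$ independent signs of mean $\mu$, and put $a_\mu(N)=\mu\,\mathbb E s(D_N)$.*

1. *$\Pr(D_N\in\{0,1\})\le C(N+1)^{-1/2}e^{-N\mu^2/2}$. If $|\mu|\le\frac12$, every atom of $D_N$ has mass at most $C(N+1)^{-1/2}$.*
2. *$|a_\mu(N+1)-a_\mu(N)|\le C/(N+1)$.*
3. *If $N\sim\mathrm{Bin}(t,w)$ and $a>0$, then $\mathbb E(N+1)^{-a}\le C_a(tw)^{-a}$ and $\mathbb Ee^{-aN\mu^2}\le e^{-c_atw\mu^2}$.*
4. *Let $h$ be the output of $\mathrm{Maj}_d$ on $t\ge1$ observations, and $R_t=R(h)$. Then*
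$$
\Pr(h(j)\ne s(\mu_j))\le e^{-ctw_j\mu_j^2},\qquad \operatorname{Var}R_t\le C/t,\qquad|\mathbb ER_{t+1}-\mathbb ER_t|\le C/t .
$$

*Proof.* Part 1 follows from Stirling's formula. Part 2 follows from part 1, since one more label changes the vote only if $D_N\in\{0,1\}$. Part 3 follows from the Chernoff bound and the binomial generating function.

The first claim of part 4 combines Hoeffding's inequality with part 3. Lemma 2.1 then gives $\operatorname{Var}R_t\le8\sum_jw_j^2\mu_j^2e^{-ctw_j\mu_j^2}\le C/t$. Finally, with $N_j\sim\mathrm{Bin}(t,w_j)$, parts 2 and 3 bound the change in the mean by $C\sum_jw_j^2\,\mathbb E(N_j+1)^{-1}\le C/t$. ∎

## 3. Prior Work

Blum, Kalai and Langford [BKL99] compared CV with a single hold-out set, using the fold risk as the target. Kearns and Ron [KR97] compared leave-one-out with the training error, and Kumar et al. [KLVV13] bounded the variance of CV through stability. The $n^{-1/2}$ worst-case MSE of leave-one-out for histogram rules is classical [DGL96, Chapter 24]. The $\sqrt k/n$ bound and the majority covariance behind $\mathsf c_k$ are due to [NUW25]; see also [NUW26]. Two recent preprints [SE27, PR27] give sharp bounds on how far dependence between folds can inflate the variance over general learners. All of these results evaluate particular estimators.

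Lower bounds for arbitrary risk estimators appear in [GNSW24], for overparameterized problems. Complete leave-$m$-out CV is a U-statistic [Hoe48], so it has least variance among unbiased estimators of the expected risk. This does not settle our questions, because a small bias can buy a large reduction in variance.

The closest work is by Chen, Lei, Sudijono, Sun and Xie [CLSSX25]. They estimate the expected payoff of threshold decisions on $d$ Gaussian observations. They show that a sinc-kernel version of Stein's identity achieves the minimax order $\sqrt{\log d}/d$, and they relate the Gaussian kernel to sample splitting. The same logarithm occurs in the estimation of normal mixtures [Kim14]. The factor $\sqrt{\log d}$ and the idea of a frequency cutoff therefore belong to this earlier literature. We add the exact constants, their dependence on $k$, and the efficiency of CV. Our bounds also hold for binary labels with unknown cell masses, and the lower bound allows arbitrary tie-breaking.

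The lower bound uses the van Trees inequality [GL95]. For fixed $k$ it also uses the known fact that the scores of normal mixtures are dense. Information bounds for random targets in mixture models were studied by Zhang [Zha05].

## 4. Results

### 4.1 A Lower Bound for Every Estimator

**Theorem 4.1.** *Let $\mathcal A$ be any ERM over a class of VC dimension at least $d$, and suppose that $\bar d\to\infty$.*

*(A) If $k\to\infty$ or $k=\infty$, then $n\,\mathfrak M_k(\mathcal A)\ge(1-o(1))\,Q(k,\bar d)$.*

*(B) If $k\ge2$ is fixed, then $n\,\mathfrak M_k(\mathcal A)\ge\mathsf m_k-o(1)$.*

*Proof.* See Appendix A. ∎

Here is an informal explanation. In a well-populated cell, the normalized label sum is roughly $\mathcal N(\theta,1)$ for some signal $\theta$. The optimism of the training error is proportional to the density of these sums at zero. CV implicitly estimates this density with a Gaussian kernel of bandwidth $k^{-1/2}$, so frequency $\omega$ contributes $e^{-\omega^2/k}d\omega$ to its variance.

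The true density has amplitude at most $e^{-\omega^2/2}$ at frequency $\omega$. Above $\sqrt{\log d}$, this is smaller than the sampling noise $d^{-1/2}$, and the frequency can be discarded. Below $\sqrt{\log d}$, an adversary can hide a signal of the size of the noise. Integrating over the lower range gives $Q(k,d)$.

### 4.2 Estimators Attaining the Bound

Let $\widehat L_{\rm all}$ be the average of the hold-out error over all test sets of size $m$.

**Theorem 4.2 (Fixed number of folds).** *Let $k\ge5$ be fixed and $d=o(n)$. For $\mathrm{Maj}_d$,*
$$
n\sup_{\mathcal D}\mathbb E\big(\widehat L_{\rm all}-\tilde L^{(k)}\big)^2\le\mathsf m_k+o(1).
$$

*Proof.* See Appendix B.3. ∎

For growing $k$ we first remove the high frequencies of the vote. Fix $\eta\in(0,\frac1{10})$ and set
$$
T=(1-\eta)^{-3}\sqrt{\log\bar d},\qquad N_*=16T^2/\eta^4 .
$$
Consider a cell with $N$ training labels of sum $D$. The integer $u=D-\mathbf 1\{N\text{ even}\}$ is odd, and the Dirichlet kernel identity gives
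$$
s(D)=\frac2\pi\int_0^{\pi/2}\frac{\sin u\omega}{\sin\omega}\,d\omega .
$$
Put $\tilde s_N=s$ for $N<N_*$. For $N\ge N_*$, put
$$
\tilde s_N(D)=s(D)-W_N(u)J_N(u),\qquad
W_N(u)=e^{-\eta^2u^2/(2N)},\qquad
J_N(u)=\frac2\pi\int_{T/\sqrt N}^{\pi/2}\frac{\sin u\omega}{\sin\omega}\,d\omega .
$$
Let $\tilde h_I(j)$ be this value, computed in cell $j$ from the observations outside $I$. The *band-limited CV estimate* is
$$
\widehat L_\eta=\frac12-\frac1{2m}\binom nm^{-1}\sum_{|I|=m}\sum_{i\in I}y_i\tilde h_I(X_i).
$$
For $k=\infty$ we use $m=1$.

**Theorem 4.3 (Growing number of folds).** *Suppose that $d\to\infty$, that $d\log d=o(n)$, and that $k\to\infty$ or $k=\infty$. For $\mathrm{Maj}_d$, with an absolute constant $C$,*
$$
n\sup_{\mathcal D}\mathbb E\big(\widehat L_\eta-\tilde L^{(k)}\big)^2\le(1+C\eta+o(1))\,Q(k,d).
$$
*Without these assumptions, the left side is at most $C_\eta Q(k,\bar d)$ for all $n\ge2$, all $2\le d\le\infty$ and all $k$.*

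*Proof.* See Appendix C. ∎

Letting $\eta\to0$, we obtain $n\mathfrak M_k(\mathrm{Maj}_d)\sim Q(k,d)$ under the assumptions of the theorem. By Theorem 4.1, no ERM of the same VC dimension does better.

### 4.3 The Efficiency of Ordinary Cross-Validation

**Theorem 4.4.** *If $dk=o(n)$, then $n\,\mathfrak C_k(\mathrm{Maj}_d)\sim\mathsf c_k$.*

*Proof.* See Appendix B.2. ∎

The lower half of this statement is the computation of [NUW25]. The upper half says that no distribution is asymptotically worse than theirs.

**Corollary 4.5 (Error-function law).** *Let $d\to\infty$ and $d(k+\log d)=o(n)$. Then*
$$
\frac{\mathfrak M_k(\mathrm{Maj}_d)}{\mathfrak C_k(\mathrm{Maj}_d)}\sim
\begin{cases}
\mathsf m_k/\mathsf c_k,&k\ge5\text{ fixed},\\[2pt]
\operatorname{erf}\sqrt{(\log d)/k},&k\to\infty .
\end{cases}
$$
*Among such sequences with $k\ge5$, ordinary CV of $\mathrm{Maj}_d$ is asymptotically minimax for the fold risk if and only if $k\to\infty$ and $k=o(\log d)$.*

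*Proof.* Combine Theorems 4.1–4.4 with $\mathsf c_k\sim\sqrt k/(2\sqrt2\pi)$. For the last claim, note that $\mathsf m_k<\mathsf c_k$ and pass to subsequences. ∎

| $k$ | best estimator, $\mathsf m_k$ | $k$-fold CV, $\mathsf c_k$ | efficiency |
|---|---|---|---|
| 5 | 0.360 | 0.491 | 0.733 |
| 10 | 0.507 | 0.597 | 0.848 |
| 20 | 0.684 | 0.747 | 0.915 |

The case $k=\infty$ bears on Question 2 of [NUW25], which asks whether CV of an ERM can estimate $L(\mathcal A(S))$ at rate $O(1/n)$. Their bound excludes this only when the best number of folds diverges. For a class of infinite VC dimension, Theorem 4.1 excludes it for every estimator, since it gives $n\mathfrak M_\infty(\mathcal A)\ge(1-o(1))\sqrt{\log n/(2\pi^3)}$.

## 5. Conclusion

For growing $k$ and $d$, the majority bound extends from CV to all estimators after multiplication by $\operatorname{erf}\sqrt{(\log\bar d)/k}$. When $d\log d=o(n)$, this factor cannot be improved. For cellwise majority with many well-populated cells, the best estimator of the fold risk reduces the worst-case MSE of ten-fold CV by only about $15\%$.

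Two exact constants remain open. For $k\in\{2,3,4\}$ we do not claim that $\mathsf m_k$ is attained. For $d$ of order $n/\log n$ or larger, our upper and lower bounds agree only up to a constant factor.

## References

[BKL99] A. Blum, A. Kalai, J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. COLT, 1999.

[CGS11] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[CLL04] E. Carlen, E. Lieb, M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14, 2004.

[CLSSX25] J. Chen, L. Lei, T. Sudijono, L. Sun, T. Xie. Compound selection decisions: an almost SURE approach. arXiv:2511.11862, version of June 2026.

[DGL96] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition.* Springer, 1996.

[GL95] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

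[GNSW24] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger. Which algorithms have tight generalization bounds? Preprint, 2024.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[Kim14] A. K. H. Kim. Minimax bounds for estimation of normal mixtures. *Bernoulli* 20, 2014.

[KLVV13] R. Kumar, D. Lokshtanov, S. Vassilvitskii, A. Vattani. Near-optimal bounds for cross-validation via loss stability. ICML, 2013.

[KR97] M. Kearns, D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. COLT, 1997.

[NUW25] I. Nachum, R. Urbanke, T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[NUW26] I. Nachum, R. Urbanke, T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[Pla54] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

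[PR27] The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

[SE27] How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

[Zha05] C.-H. Zhang. Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* 33, 2005.

## Appendix A. The Lower Bound

### A.1 Setup and Main Proposition

Fix $\eta\in(0,\frac12)$ and put $v=1-\eta$. Constants in this appendix may depend on $\eta$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$
f(x)=v+\eta^{3/2}e^{vx^2/2},\qquad p=\varphi f,\qquad g_k(x)=2\Phi(x\sqrt{k-1})-1,\qquad g_\infty=\operatorname{sgn}.
$$
Thus $p$ is the density of the mixture $v\,\mathcal N(0,1)+\eta\,\mathcal N(0,1/\eta)$.

We use $r=\min\{d,\lfloor n/(\log n)^{24}\rfloor\}$ shattered points. Put
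$$
b=\log r,\qquad\lambda=n/r\ge b^{24},\qquad T=v\sqrt b .
$$
Note that $b\sim\log\bar d\to\infty$. Let $\psi$ be a measurable function on $[0,T]$, bounded uniformly in $n$, and set
$$
F(x)=\int_0^T\psi(\omega)\cos\omega x\,d\omega,\qquad
c_\psi=\int e^{vx^2/2}F\varphi,\qquad
\gamma=e^{vx^2/2}F-c_\psi,\qquad u=\gamma/f .
$$
We have $c_\psi=\eta^{-1/2}\int_0^T\psi(\omega) e^{-\omega^2/(2\eta)}d\omega=O(1)$. The functions $\chi=e^{vx^2/2}/f$ and $1/f$ are even, and they and their derivatives are bounded. Since $u=\chi F-c_\psi/f$,
$$
\|u^{(i)}\|_\infty\le CT^{i+1}\qquad(i=0,1,2).\tag{A.1}
$$

**Proposition A.1.** *Uniformly in $k$ and in the ERM $\mathcal A$,*
$$
4n\,\mathfrak M_k(\mathcal A)\ge\frac{\big(\int g_ku'p+o(1)\big)^2}{\int u^2p+o(1)} .
$$

### A.2 Proof of Proposition A.1

**Step 1: The prior.** Let $X$ be uniform on the $r$ points, and let $\mu_j=\tanh(\theta_j/\sqrt\lambda)$. Put $\nu=\mathcal N(0,v/\eta)$ and
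$$
\kappa(\theta)=\eta^{-1/2}\int_0^T\psi(\omega)e^{\omega^2/(2v)}\cos(\omega\theta/v)\,d\omega .
$$
Because $e^{-\theta^2/2}\nu(d\theta)=\sqrt\eta\,\mathcal N(0,v)(d\theta)$,
$$
\int e^{\theta x-\theta^2/2+i\omega\theta/v}\,d\nu=\sqrt\eta\,e^{vx^2/2+i\omega x-\omega^2/(2v)}.\tag{A.2}
$$
Therefore $\int e^{\theta x-\theta^2/2}\kappa\,d\nu=e^{vx^2/2}F(x)$. Integrating against $\varphi$ gives $\int\kappa\,d\nu=c_\psi$, so the signed measure $\Gamma=\kappa\nu-c_\psi\delta_0$ has mass zero. Set
$$
G_t=v\delta_0+\eta\nu+t\Gamma,\qquad|t|\le t_0=b/\sqrt r .
$$
We have $\|\kappa\|_\infty\le C\sqrt b\,r^{v/2}$. For large $r$, it follows that $G_t$ is a probability measure, that $|d\Gamma/dG_t|\le\sqrt r$, and that
$$
\|G_t-G_0\|_{\rm TV}\le Cb^{3/2}r^{-\eta/2}.\tag{A.3}
$$
Draw $t$ from the density $\varpi(t)=t_0^{-1}\cos^2(\pi t/(2t_0))$, whose Fisher information is $\pi^2r/b^2$. Given $t$, draw the $\theta_j$ independently from $G_t$.

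**Step 2: The van Trees inequality.** Suppose a cell has $N$ observations with label sum $\xi\sqrt\lambda$. Its likelihood relative to fair labels is
$$
\Lambda(\theta)=e^{\theta\xi}\cosh^{-N}(\theta/\sqrt\lambda).
$$
Put $H(\theta)=\sqrt\lambda\tanh(\theta/\sqrt\lambda)$. The score of the cell and the posterior mean of $H(\theta)$ are
$$
\sigma_t=\frac{\int\Lambda\,d\Gamma}{\int\Lambda\,dG_t},\qquad
M_t=\frac{\int H\Lambda\,dG_t}{\int\Lambda\,dG_t}.
$$
Let $\bar h_j$ be the average prediction of the fold hypotheses at $j$. For $k=\infty$, let it be the full-sample prediction. Given $t$, the sample and the internal randomness, the target $\tilde R=1-2\tilde L^{(k)}$ has mean
$$
\Theta_t=\frac1{r\sqrt\lambda}\sum_j\bar h_jM_{t,j}.
$$

Let $P_t$ be the probability of the sample, and let $\widehat R=1-2\widehat L$ be any estimator. The sample space is finite, and $\varpi$ vanishes at $\pm t_0$. Integration by parts gives
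$$
\mathbb E\big[(\widehat R-\Theta_t)\,\partial_t\log(\varpi P_t)\big]=\mathbb E\,\partial_t\Theta_t .
$$
Given $t$ and the features, the cell scores are independent and centered. By Cauchy–Schwarz,
$$
\mathbb E(\widehat R-\tilde R)^2\ge\mathbb E(\widehat R-\Theta_t)^2\ge
\frac{\big(r^{-1}\sum_j\mathbb E[\bar h_j\,\partial_tM_{t,j}]\big)^2}{n\,(\mathbb E\sigma_t^2+\pi^2/b^2)}.\tag{A.4}
$$

**Step 3: The posterior is nearly Gaussian.** We show that, uniformly in $t$,
$$
\mathbb E_t\sigma_t^2=\mathbb E_tu(\xi)^2+o(1),\qquad\mathbb E_t|\partial_tM_t-u'(\xi)|=o(1).\tag{A.5}
$$
Since $\kappa$ can be polynomially large in $r$, we need an approximation with small relative error at each frequency.

Call a cell *typical* if $|\xi|\le b$ and $|N-\lambda|\le b\sqrt\lambda$, and consider a typical cell. Write $\Lambda(z)=e^{z\xi-z^2/2+\varrho(z)}$, where
$$
\varrho(z)=z^2/2-N\log\cosh(z/\sqrt\lambda).
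$$
Both $e^\varrho$ and $H$ are holomorphic near the strip $|\operatorname{Im}z|\le T$. In this strip $|\cosh(z/\sqrt\lambda)|\ge\cos(T/\sqrt\lambda)$, so
$$
|e^{\varrho(z)}|\le e^{(\operatorname{Re}z)^2/2+2b},\qquad|H(z)|\le C|z| .\tag{A.6}
$$
Let $Y$ be either $1$ or $H$, and let $0\le\omega\le T$. Since $v<1$, the bound (A.6) allows us to shift the contour by $i\omega$. As in (A.2),
$$
\int Y\Lambda e^{i\omega\theta/v}d\nu=\sqrt\eta\,e^{v\xi^2/2+i\omega\xi-\omega^2/(2v)}\;\mathbb E\big[Y(\zeta)e^{\varrho(\zeta)}\big],
\qquad\zeta\sim i\omega+\mathcal N(v\xi,v).
$$
On $|\operatorname{Re}\zeta|\le b^2$, Taylor expansion gives
$$
|\varrho(\zeta)|\le C(b^5/\sqrt\lambda+b^8/\lambda)=O(b^{-7}),\qquad|H(\zeta)-\zeta|\le Cb^6/\lambda .
$$
By (A.6), the complementary region contributes $O(e^{-cb^4})$. The last expectation is therefore $1+O(b^{-5})$ for $Y=1$, and $v\xi+i\omega+O(b^{-5})$ for $Y=H$.

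Take $\omega=0$ to evaluate integrals against $G_0$. For integrals against $\Gamma$, take real parts and integrate over $\omega$. Using $e^{v\xi^2/2}\le Cf(\xi)$, we obtain
$$
\int\Lambda\,dG_0=f+O(b^{-5})f,\qquad\int H\Lambda\,dG_0=f'+O(b^{-5})f,
$$
$$
\int\Lambda\,d\Gamma=\gamma+O(b^{-9/2})f,\qquad\int H\Lambda\,d\Gamma=\gamma'+O(b^{-9/2})f,
$$
with all functions evaluated at $\xi$. Moreover $|f'/f|\le b$, $|\gamma/f|\le C\sqrt b$, $|\gamma'/f|\le Cb^{3/2}$ and $|t|\le be^{-b/2}$. It follows that
$$
\sigma_t=u(\xi)+O(b^{-3}),\qquad
\partial_tM_t=\frac{\int H\Lambda\,d\Gamma}{\int\Lambda\,dG_t}-M_t\sigma_t=u'(\xi)+O(b^{-3}).
$$

A cell is atypical with probability $O(e^{-cb^2})$. This follows from the Chernoff bound for $N$, the Gaussian tail for $|\theta|>b/4$, and Hoeffding's inequality for $\xi$ given $N$ and $\theta$.

In every cell, $\sigma_t$ is the posterior mean of $d\Gamma/dG_t$, and $\partial_tM_t$ is its posterior covariance with $H(\theta)$. Hence $|\sigma_t|\le\sqrt r$ and $|\partial_tM_t|\le2\sqrt r\,\mathbb E_t[|\theta|\mid N,\xi]$. Since $r=e^b$, Cauchy–Schwarz and (A.1) show that atypical cells contribute $o(1)$. This proves (A.5).

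**Step 4: Averaging over the sample.** Fix a fold and a cell, and let $\rho=1-1/k$. Split $\xi=\xi^0+\xi^1$ into the contributions from outside and inside the fold. For $k=\infty$, take $\xi^1=0$.

Given $\theta$, these are independent sums of i.i.d. terms bounded by $\lambda^{-1/2}$. Their means are $\rho H(\theta)$ and $(1-\rho)H(\theta)$. Their variances are $\rho(1-\mu^2/r)$ and $(1-\rho)(1-\mu^2/r)$.

The $L^1$ Berry–Esseen theorem [CGS11] states that a sum of independent terms bounded by $B$ is within Wasserstein distance $CB$ of the normal law with the same mean and variance. We can therefore couple $\xi^0,\xi^1$ with conditionally independent variables
$$
V^0\sim\mathcal N(\rho\theta,\rho),\qquad V^1\sim\mathcal N((1-\rho)\theta,1-\rho)
$$
so that $\mathbb E_t|\xi^i-V^i|\le C\lambda^{-1/2}\,\mathbb E_t(1+|\theta|^3)=O(b^{-12})$.

The support is shattered, so the prediction $h$ of the ERM in this cell equals $\operatorname{sgn}\xi^0$ whenever $\xi^0\ne0$. However ties are broken,
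$$
\Pr(h\ne\operatorname{sgn}V^0)\le\Pr(|V^0|\le b^{-6})+\Pr(|\xi^0-V^0|>b^{-6})=O(b^{-6}).
$$
Put $V=V^0+V^1$. By (A.1) and (A.3),
$$
\mathbb E_tu(\xi)^2=\mathbb E_0u(V)^2+o(1),\qquad
\mathbb E_t[h\,u'(\xi)]=\mathbb E_0[\operatorname{sgn}(V^0)\,u'(V)]+o(1).
$$
Under $G_0$, the variable $V$ has density $p$. Given $V$, the law of $V^0$ is $\mathcal N(\rho V,\rho(1-\rho))$, so $\mathbb E[\operatorname{sgn}V^0\mid V]=g_k(V)$. Substituting into (A.4) and (A.5) completes the proof. ∎

### A.3 Proof of Theorem 4.1

**(A)** Take $\psi(\omega)=e^{-\omega^2/(2(k-1))}$, and put $q=\int_0^T\psi^2\to\infty$. Then
$$
|F(x)|\le1/|x|,\qquad\int F^2=\pi q,\qquad\int F\,dg_k=2q .
$$
The first relation is the second mean value theorem, and the second is Plancherel's identity. The third holds because $dg_k$ is twice the law $\mathcal N(0,1/(k-1))$.

The function $\chi^2p$ is smooth, even and bounded. It therefore differs from its value $\varphi(0)/f(0)$ at zero by at most $C\min\{x^2,1\}$. Hence
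$$
\int u^2p=\pi\varphi(0)q/f(0)+O(\sqrt q).
$$
Next, $up=\varphi(0)e^{-\eta x^2/2}F-c_\psi\varphi=\varphi(0)F+O(1)$ uniformly in $x$. Also $|u|\le C(1+1/|x|)$ and $|p'|\le|x|p$. Integration by parts yields
$$
\int g_ku'p=-\int up\,dg_k-\int ug_kp'=-2\varphi(0)q+O(1).
$$
Since $f(0)\ge v$, Proposition A.1 gives $n\mathfrak M_k\ge(v-o(1))\,q/\sqrt{2\pi^3}$. The integrand of $q$ is decreasing and $T\sim v\sqrt{\log\bar d}$, so $q/\sqrt{2\pi^3}\ge(v-o(1))Q(k,\bar d)$. Let $\eta\to0$.

**(B)** Let $u_*$ be smooth, even and compactly supported, with $\int u_*p=0$. Then $u_*/\chi=\int_0^\infty\psi(\omega)\cos\omega x\,d\omega$ for a rapidly decreasing $\psi$. Use the restriction of this $\psi$ to $[0,T]$.

As $T\to\infty$, we have $c_\psi\to\int u_*p=0$, and $u\to u_*$ and $u'\to u_*'$ uniformly. Proposition A.1 gives
$$
\liminf4n\mathfrak M_k\ge\Big(\int u_*(g_kp)'\Big)^2\Big/\int u_*^2p .
$$
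Such functions $u_*$ are dense among the even centered elements of $L^2(p)$, and $(g_kp)'/p$ is one of those elements. The supremum of the right side is thus $\int((g_kp)')^2/p$.

Let $\eta\to0$. By Fatou's lemma and Gaussian integration by parts,
$$
\liminf4n\mathfrak M_k\ge\int(g_k'-xg_k)^2\varphi=\int g_k^2\varphi+\int(g_k')^2\varphi .
$$
The first integral is $\frac2\pi\arcsin\frac{k-1}k$ by Sheppard's formula. The second is $\frac2\pi\frac{k-1}{\sqrt{2k-1}}$. Their sum is $4\mathsf m_k$. ∎

## Appendix B. Exact Constants for Cross-Validation

Throughout this appendix the algorithm is $\mathrm{Maj}_d$. We put $\rho=1-1/k$ and $\lambda_j=nw_j$.

### B.1 The Covariance of Two Hold-Out Errors

Let $I,I'$ be test sets of size $m$ with $l=|I\setminus I'|\ge2$. Put
$$
e_I=\frac1m\sum_{i\in I}\big(y_ih_I(X_i)-R(h_I)\big).
$$
Choose $i\in I\setminus I'$ and $i'\in I'\setminus I$. Let $A_j$ be the label sum in cell $j$ outside $I\cup\{i'\}$, and let $B_j$ be the sum outside $I'\cup\{i\}$. Set $P_j=\Pr(A_j,B_j\in\{0,1\})$.

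The next lemma extends the one-cell factorization of [NUW25] to arbitrary distributions and overlapping test sets.

**Lemma B.1.** *We have*
$$
\mathbb E\,e_Ie_{I'}=\frac{m-l}{m^2}\,\mathbb E\Big[\sum_jw_jh_I(j)h_{I'}(j)-R(h_I)R(h_{I'})\Big]+\frac{l^2}{m^2}\,\Xi,
$$
*where $\Xi\le\sum_jw_j^2(1+C|\mu_j|)P_j+Cn^{-3/2}$. For a single cell with fair labels, $\Xi=P_1$.*

*Proof.* Expand the product. The $m-l$ pairs of equal indices give the first term. A pair of distinct indices contributes zero if one of them lies in $I\cap I'$, as we see by averaging over that observation first. Each of the $l^2$ remaining pairs contributes $\Xi/m^2$, where
$$
\Xi=\big\langle\Pi[y_ih_I(X_i)],\,\Pi[y_{i'}h_{I'}(X_{i'})]\big\rangle,\qquad\Pi=(\mathrm{Id}-E_i)(\mathrm{Id}-E_{i'}),
$$
and $E_i$ averages over $Z_i$.

We have $s(A+y)-s(A)=2y\mathbf 1\{A=\frac{1-y}2\}$. The projection $\Pi$ annihilates functions that ignore $Z_i$ or $Z_{i'}$. We may therefore replace the two arguments of $\Pi$ by
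$$
K=2y_iy_{i'}\mathbf 1\{X_i=X_{i'},\,A_{X_i}=\tfrac{1-y_{i'}}2\},\qquad
K'=2y_iy_{i'}\mathbf 1\{X_i=X_{i'},\,B_{X_i}=\tfrac{1-y_i}2\}.
$$
This gives
$$
\Xi=\langle K,K'\rangle-\langle E_iK,E_iK'\rangle-\langle E_{i'}K,E_{i'}K'\rangle+\langle E_iE_{i'}K,E_iE_{i'}K'\rangle .
$$

The first term is at most $\sum_jw_j^2(1+|\mu_j|)^2P_j$. On $\{X_{i'}=j\}$,
$$
|E_iK|\le2w_j|\mu_j|\mathbf 1\{A_j\in\{0,1\}\},\qquad|E_iK'|\le2w_j\mathbf 1\{B_j\in\{0,1\}\}.
$$
So the second term, and by symmetry the third, is at most $4\sum_jw_j^3|\mu_j|P_j$ in absolute value.

For the last term, Lemma 2.2 gives $\mu_j^2\Pr(A_j\in\{0,1\})\le C\lambda_j^{-3/2}$. Hence
$$
\|E_iE_{i'}K\|_2\le C\sum_jw_j^2\lambda_j^{-3/4}\le Cn^{-3/4},
$$
and likewise for $K'$. For one fair cell, the first term equals $P_1$ and the others vanish. ∎

**Lemma B.2 (Simultaneous near-ties).** *Put $\tau=l/n$ and $\Delta=\sqrt{\tau(2\rho-\tau)}$, and drop the cell index. Then $\lambda\Delta P\le Ce^{-c\lambda\mu^2}$.*

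*Suppose further that $\lambda\tau\to\infty$, that $\mu\sqrt\lambda\to\theta\in\mathbb R$, and that $n-m-l$ is zero or at least $n/4$. Then*
$$
\lambda\Delta P=\frac2\pi\exp\Big(-\frac{\theta^2\rho^2}{2\rho-\tau}\Big)+o(1).
$$

*Proof.* Write $A=D^0+D^1$ and $B=D^0+D^2$. The three sums come from disjoint blocks of $n-m-l$, $l-1$ and $l-1$ observations. Condition on the cell counts $N_0,N_1,N_2$ in these blocks.

For $|\mu|\le\frac12$, Lemma 2.2(1) bounds the conditional probability by
$$
C(N_0+N_1+1)^{-1/2}\,e^{-(N_0+N_1)\mu^2/2}\,(N_2+1)^{-1/2}.
$$
By Hölder's inequality and Lemma 2.2(3), this has $L^2$ norm at most $Ce^{-c\lambda\mu^2}/(\lambda\sqrt\tau)$. For $|\mu|>\frac12$ we have $P\le Ce^{-c\lambda}$. The first claim follows because $\Delta\asymp\sqrt\tau$.

For the second claim, the count of each nonempty block is asymptotic to its mean in probability. Given the counts, parity permits exactly one value $a\in\{0,1\}$ for $A$ and one value $a'\in\{0,1\}$ for $B$. The conditional probability is
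$$
\sum_z\Pr(D^0=z)\Pr(D^1=a-z)\Pr(D^2=a'-z).
$$
By the de Moivre–Laplace local theorem, each factor equals twice the corresponding normal density, with uniform error $o(N_i^{-1/2})$. When $N_0\asymp\lambda$, replacing the factors one at a time costs $o(1/(\lambda\sqrt\tau))$.

The resulting Riemann sum has mesh two. It is asymptotic to four times the density at the origin of a normal pair with means $\theta\rho\sqrt\lambda$, variances $\rho\lambda$ and covariance $(\rho-\tau)\lambda$. This is the stated expression. If the shared block is empty, the same answer follows by multiplying two factors. The $L^2$ bound above provides the uniform integrability needed to remove the conditioning. ∎

### B.2 Proof of Theorem 4.4

For two distinct folds we have $l=m$, $\tau=1/k$ and $\Delta=\sqrt{2k-3}/k$. Since $\mathbb Ee_I^2\le1/m$, Lemma B.1 gives
$$
4\,\mathbb E\big(\widehat L_{\rm CV}^{(k)}-\tilde L^{(k)}\big)^2\le\frac1n+\rho\,\Xi,
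\qquad
n\Delta\,\Xi\le\sum_jw_j(1+C|\mu_j|)\lambda_j\Delta P_j+o(1).
$$
By Lemma B.2, the coefficient of $w_j$ is bounded. Along any sequence of cells with $\lambda_j/k\to\infty$, its upper limit is at most $2/\pi$. To see this, pass to a subsequence on which $\mu_j\sqrt{\lambda_j}$ converges in $[-\infty,\infty]$.

For every fixed $M$, the cells with $\lambda_j\le Mk$ have total mass at most $Mdk/n\to0$. Hence $n\Delta\Xi\le2/\pi+o(1)$, uniformly in $\mathcal D$. Since $1+2\rho/(\pi\Delta)=4\mathsf c_k$, this proves the upper bound. For one fair cell, both inequalities are asymptotic equalities. ∎

### B.3 Proof of Theorem 4.2

**Step 1: Reduction to cells.** Let $I,I'$ be independent uniform test sets of size $m$. Put $\widehat R=1-2\widehat L_{\rm all}$ and $\tilde R=1-2\tilde L^{(k)}$. Let $\bar R$ be the average of $R(h_I)$ over all $I$.

The variable $\bar R$ is the symmetrization of $\tilde R$. So $\tilde R-\bar R$ is orthogonal to every symmetric function of the sample, and
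$$
\mathbb E(\widehat R-\tilde R)^2=\mathbb E\,e_Ie_{I'}+\operatorname{Var}\tilde R-\operatorname{Var}\bar R .
$$
Let $\mathcal C(l)$ be the covariance of $R(h_I)$ and $R(h_{I'})$ when $|I\setminus I'|=l$. By the Hoeffding decomposition, $\mathcal C$ is nonnegative and nonincreasing. In particular $\mathbb E[R(h_I)R(h_{I'})\mid l]\ge0$, and
$$
\operatorname{Var}\tilde R-\operatorname{Var}\bar R
=\frac{\mathcal C(0)}k+\rho\,\mathcal C(m)-\mathbb E\,\mathcal C(l)
\le\frac{\mathcal C(0)-\mathbb E\,\mathcal C(l)}k
=\frac{\mathbb E\big(R(h_I)-R(h_{I'})\big)^2}{2k}.
$$

Outside an event of probability $o(1/n)$, we have $|l/n-\rho(1-\rho)|\le n^{-1/3}$. Fix such an $l$. Put
$$
\theta_j=\mu_j\sqrt{\lambda_j},\qquad\beta_j=2\Pr(h_I(j)\ne h_{I'}(j)).
$$
Lemma 2.2(4) gives $\beta_j\le4e^{-c\theta_j^2}$. Lemma 2.1 gives
$$
\mathbb E\big(R(h_I)-R(h_{I'})\big)^2\le\frac4n\sum_jw_j\theta_j^2\beta_j .
$$
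Also $n(m-l)/m^2\to1$ and $l/m\to\rho$. By Lemma B.1, it now suffices to prove that
$$
\sum_jw_j\Big[1-\beta_j+\rho^2(1+C|\mu_j|)\lambda_jP_j+\frac2k\theta_j^2\beta_j\Big]\le4\mathsf m_k+o(1).\tag{B.1}
$$

**Step 2: The limit in one cell.** The bracket in (B.1) is bounded. Since $d=o(n)$, cells with bounded $\lambda_j$ have vanishing total mass. It is therefore enough to consider sequences with $\lambda_j\to\infty$ and $\theta_j\to\theta\in[-\infty,\infty]$.

For finite $\theta$, the two standardized training sums converge to a normal pair with means $\theta\sqrt\rho$, unit variances and correlation $\rho$. Plackett's identity [Pla54] states that the derivative of a bivariate normal orthant probability in the correlation is the density at the corner. It gives
$$
\beta_j\to\beta(\theta)=\frac2\pi\int_\rho^1\frac{e^{-\theta^2\rho/(1+z)}}{\sqrt{1-z^2}}\,dz .
$$
We have $\Delta\to\rho\sqrt{1-\rho^2}$. By Lemma B.2, the bracket converges to
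$$
V(\theta)=1-\beta(\theta)+\alpha e^{-a\theta^2}+\frac2k\theta^2\beta(\theta),
\qquad\alpha=\frac2\pi\frac\rho{\sqrt{1-\rho^2}},\quad a=\frac\rho{1+\rho}.
$$
For infinite $\theta$, the exponential bounds show that it converges to $1=\lim_{|\theta|\to\infty}V(\theta)$. Note that $V(0)=4\mathsf m_k$.

**Step 3: Fair labels are worst.** Put $\beta_0=\beta(0)=\frac2\pi\arccos\rho$. Then
$$
\beta_0e^{-a\theta^2}\le\beta(\theta)\le\beta_0e^{-\rho\theta^2/2}.
$$
Using $xe^{-x}\le1-e^{-x}$ and $\rho/2\le a$, we get $\theta^2\beta(\theta)\le\frac2\rho\beta_0(1-e^{-a\theta^2})$. Therefore
$$
V(0)-V(\theta)\ge\big(1-e^{-a\theta^2}\big)\Big(\alpha-\beta_0-\frac{4\beta_0}{k-1}\Big).
$$
For $k\ge5$, the last factor is at least $\frac2\pi\big(\frac43-2\arccos\frac45\big)>0$. This proves (B.1). ∎

## Appendix C. Band-Limited Cross-Validation

We use the notation of Section 4.2. For $N\ge N_*$, put $\alpha=T/\sqrt N\le\eta^2/4$. Constants $C_\eta,c_\eta$ and implied constants may depend on $\eta$, while $C$ is absolute.

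### C.1 Technical Lemmas

We start with two bounds. First, $|J_N|\le1$ on odd integers. Indeed, for $u>0$ the arches of $\sin u\omega/\sin\omega$ on $(0,\pi/2]$ alternate in sign and decrease in area, and the first has area at most $\pi$. So $1-J_N(u)\in[0,2]$.

Second, by Hoeffding's inequality, $|D|\ge N|\mu|/2$ except with probability $2e^{-N\mu^2/8}$. Hence
$$
\mathbb EW_N(u)\le4e^{-\eta^2N\mu^2/16}.\tag{C.1}
$$

**Lemma C.1 (Bias).** *For all $\mu$ and all $N\ge N_*$, we have $|\mu\,\mathbb E[W_N(u)J_N(u)]|\le C_\eta(\bar dN)^{-1/2}$.*

*Proof.* Put $\theta=|\mu|\sqrt N$. If $\theta\ge4T/\eta$, then (C.1) gives $\theta\,\mathbb EW_N\le C_\eta e^{-T^2/2}$, which suffices.

Otherwise $|\mu|\le\eta$. Write $W_N(u)=\mathbb Ee^{iu\zeta}$ with $\zeta\sim\mathcal N(0,\eta^2/N)$. For $0<\omega\le\pi/2$, we have $\Pr(|\zeta|>\eta\omega)\le2e^{-N\omega^2/2}$. On the complementary event, $\sin(\omega+\zeta)\ge(1-\eta)\sin\omega$. Since $|\mathbb Ee^{ixy}|^2=1-(1-\mu^2)\sin^2x$ for a label $y$,
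$$
\big|\mathbb E[W_N(u)e^{i\omega u}]\big|\le3e^{-(1-\eta)^3N\sin^2\omega/2}.
$$
Integrate over $\omega\ge\alpha$ and use $\sin^2\alpha\ge(1-\eta)\alpha^2$. This gives
$$
|\mathbb E[W_NJ_N]|\le Ce^{-(1-\eta)^4N\sin^2\alpha/2}\int_\alpha^{\pi/2}e^{-c_\eta N\omega^2}\frac{d\omega}\omega
\le C_\eta e^{-(1-\eta)^5T^2/2}.
$$
After multiplication by $\theta\le4T/\eta$, the right side is at most $C_\eta e^{-(1-\eta)^6T^2/2}=C_\eta\bar d^{-1/2}$. ∎

Let $0\le\varepsilon\le\frac12$. Obtain $\mathbf y'$ from a vector $\mathbf y$ of labels by resampling each coordinate independently with probability $\varepsilon$. The formula
$$
\|F\|_\varepsilon^2=\operatorname{Cov}(F(\mathbf y),F(\mathbf y'))
$$
defines a seminorm with $\|F\|_\varepsilon^2\le\operatorname{Var}F$. Put $q=(2\pi^3)^{-1/2}\int_0^Te^{-\varepsilon x^2}dx$, and note that $q\ge c$.

**Lemma C.2 (Noise stability).** *For a cell with $N+1$ labels of sum $D$, let $U=\sum_iy_i\tilde s_N(D-y_i)$. Then*
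$$
\frac{\|U\|_\varepsilon^2}{N+1}\le
\begin{cases}
4(1+C\eta)(1-\varepsilon)^{-1/2}q+C_\eta,&N\ge N_*,\\
C_\eta q,&N<N_* .
\end{cases}
$$

*Proof.* Counting positive and negative labels gives
$$
U=\frac D2\big(\tilde s_N(D+1)+\tilde s_N(D-1)\big)-\frac{N+1}2\big(\tilde s_N(D+1)-\tilde s_N(D-1)\big).
$$
Because $|u|W_N(u)=O(\sqrt N)$, the first term is $|D|+O(\sqrt{N+1})$. Its variance is $O(N+1)$. For the second term, put $z=D-\mathbf 1\{N\text{ even}\}$, which is even, and let $z'$ be its resampled version.

*Case $N<N_*$.* The second term is $-(N+1)\mathbf 1\{z=0\}$. For $|\mu|\le\frac12$, condition on $\mathbf y$ and on the set of resampled coordinates. Lemma 2.2 then gives
$$
\Pr(z=z'=0)\le C(N+1)^{-1/2}\min\{1,((N+1)\varepsilon)^{-1/2}\}.
$$
For $|\mu|>\frac12$, this probability is at most $Ce^{-N/8}$. The claim follows from $\min\{\sqrt{N_*+1},\varepsilon^{-1/2}\}\le C_\eta q$.

*Case $N\ge N_*$.* Since $|W_N'|\le N^{-1/2}$ and $W_N(0)=1$,
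$$
\tilde s_N(D+1)-\tilde s_N(D-1)=W_N(z)K(z)+O(N^{-1/2}),\qquad K(z)=\frac2\pi\int_{-\alpha}^\alpha e^{iz\omega}d\omega .
$$
If $|\mu|>\eta$, the argument for (C.1) shows that $\mathbb E(W_NK)^2$ is exponentially small in $N$, and we are done. If $|\mu|\le\eta$, we drop $W_N$. This costs $O(N^{-1/2})$, because $|K(z)|\le2/|z|$ and $1-W_N(z)\le|z|/\sqrt N$.

For $\omega,\omega'\in[-\alpha,\alpha]$, the variable $V=\omega y_1-\omega'y_1'$ satisfies $|V|\le2\alpha$ and
$$
\operatorname{Var}V=(1-\mu^2)\big[(1-\varepsilon)(\omega-\omega')^2+\varepsilon(\omega^2+\omega'^2)\big].
$$
With $V_*$ an independent copy, $|\mathbb Ee^{iV}|^2=\mathbb E\cos(V-V_*)\le1-(1-\eta)\operatorname{Var}V$. Put $N'=(1-\eta)^2N$. Then
$$
\begin{aligned}
\|K\|_\varepsilon^2\le\mathbb E[K(z)K(z')]
&\le\frac4{\pi^2}\iint_{[-\alpha,\alpha]^2}e^{-\frac{N'}2\left[(1-\varepsilon)(\omega-\omega')^2+\varepsilon(\omega^2+\omega'^2)\right]}d\omega\,d\omega'\\
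&\le\frac4{\pi^2}\sqrt{\frac{2\pi}{N'(1-\varepsilon)}}\int_{-\alpha}^\alpha e^{-N'\varepsilon\omega^2}d\omega
\;\le\;\frac{16\,q}{N'\sqrt{1-\varepsilon}} .
\end{aligned}
$$
The second line uses $e^{-(x+x')/2}\le\frac12(e^{-x}+e^{-x'})$. Multiply by $(N+1)^2/4$. Add the terms of variance $O(N)$ using $(x+x')^2\le(1+\eta)x^2+(1+1/\eta)x'^2$. ∎

### C.2 Proof of Theorem 4.3

Put $t=n-m+1$ and $\varepsilon=1-t/n$. On a sample of size $t$, let $\mathcal U=t^{-1}\sum_jU_j$, with $U_j$ as in Lemma C.2 and $U_j=0$ for empty cells. Then $\widehat R=1-2\widehat L_\eta$ is the average of $\mathcal U$ over all subsamples of size $t$. Split $\mathcal U=\mathcal U^0+\mathcal U^\perp$, where $\mathcal U^0$ is the conditional mean given the features.

**Step 1: The conditional mean.** Let $N_j$ be the cell counts. At most $\bar d$ cells are occupied, so $\sum_j\sqrt{N_j}\le\sqrt{\bar dt}$. Lemma C.1 gives
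$$
\mathcal U^0=\frac1t\sum_{j:N_j\ge1}N_j\,a_{\mu_j}(N_j-1)+O(t^{-1/2}).
$$
The first term has mean $\mathbb ER_{t-1}$. By Lemma 2.2(2), changing one feature changes it by at most $C/t$. The Efron–Stein inequality gives $\mathbb E(\mathcal U^0-\mathbb ER_{n-m})^2\le C_\eta/n$. Averaging over subsamples preserves this bound.

Lemma 2.2(4) gives $\mathbb E(\tilde R-\mathbb ER_{n-m})^2\le C/n$ for the target $\tilde R=1-2\tilde L^{(k)}$. This includes the case $k=\infty$.

**Step 2: The label noise.** Averaging a symmetric statistic over subsamples multiplies the variance of its Hoeffding component of degree $a$ by
$$
\binom ta\Big/\binom na\le(1-\varepsilon)^a;
$$
see [Hoe48]. Let $E_i^y$ average over the $i$th label given the features. As projections, $E_i\preceq E_i^y$. The second moment of the subsample average of $\mathcal U^\perp$ is therefore at most
$$
\Big\langle\mathcal U^\perp,\prod_i\big((1-\varepsilon)\mathrm{Id}+\varepsilon E_i\big)\mathcal U^\perp\Big\rangle
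\le\Big\langle\mathcal U^\perp,\prod_i\big((1-\varepsilon)\mathrm{Id}+\varepsilon E_i^y\big)\mathcal U^\perp\Big\rangle
=\frac1{t^2}\,\mathbb E\sum_j\|U_j\|_\varepsilon^2 .
$$
The equality holds because the cells are independent given the features.

**Step 3: Conclusion.** The cells in the case $N<N_*$ of Lemma C.2 contain at most $d(N_*+1)$ observations. Combining the two steps gives
$$
n\,\mathbb E\big(\widehat L_\eta-\tilde L^{(k)}\big)^2\le(1+C\eta)(1-\varepsilon)^{-3/2}q+C_\eta+C_\eta\,q\min\Big\{1,\frac{d\log\bar d}n\Big\}.
$$
Here $\varepsilon=1/k-1/n$ for finite $k$, and $\varepsilon=0$ for $k=\infty$. In both cases
$$
q\le e^{T^2/n}(1-\eta)^{-3}Q(k,\bar d).
$$
Since $Q(k,\bar d)\ge c$, the general bound $C_\eta Q(k,\bar d)$ follows. Under the asymptotic assumptions, $\varepsilon\to0$, $T^2/n\to0$, $(d\log d)/n\to0$ and $Q(k,d)\to\infty$. This gives the bound $(1+C\eta+o(1))Q(k,d)$. ∎
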